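\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{One Slow Direction Sets the Noise of\\ Kronecker Factored RTRL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kronecker Factored Real-Time Recurrent Learning (KF-RTRL) gives unbiased online gradients for recurrent networks, and its usefulness depends on its noise. For $n$ units and recurrent Jacobians of spectral norm at most $1-\epsilon$, Mujika, Meier and Steger bounded the variance by $O(n^2/\epsilon^3)$ and suggested that suitable weights or architectures could reduce it. We show that the exact worst case is of order $n^2/\epsilon^2$, and that almost nothing is needed to reach it. Take any network in their class with non-expanding Jacobians, the usual scaling and sufficiently decorrelated activations. If its \emph{slowest} direction decays at a small rate $\lambda$, then the time-averaged variance is $\Omega(n^2/\lambda^2)$, regardless of the other directions. For Unbiased Online Recurrent Optimization (UORO) we obtain the tight bound $\Omega(n^3/\lambda^2)$ without any decorrelation assumption. The cause is the rescaling step that both algorithms use to minimize variance. Since this step depends on the past noise, earlier variance formulas do not cover it. On a network with one slow unit, we prove that replacing it by a constant reduces the variance by a factor $\Omega(\min\{n,1/\epsilon\})$.
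\end{abstract}

\section{Introduction}

Recurrent Neural Networks (RNNs) that learn from a stream of data need gradients that can be computed online. Real-Time Recurrent Learning (RTRL) \cite{wz} provides them, but it stores $\Theta(n^3)$ numbers for $n$ units. UORO \cite{uoro} and KF-RTRL \cite{kf} store $O(n^2)$ numbers and return an unbiased random estimate. Unlike truncated backpropagation \cite{wp}, they do not discard long-term dependencies. It is therefore important to know how their noise behaves when a network has long memory.

Mujika et al.\ \cite{kf} proved that the noise of KF-RTRL stays bounded for contracting networks. As ways to lower it further, they proposed constraints on weights or activations, regularization and new architectures. There is a good reason to expect such gains. Their bound treats all $n$ directions of the hidden state as equally slow, whereas a network may need only a few slow directions. With one slow direction, the long-term part of the gradient is small, and one would expect the noise it causes to be small too.

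We prove that this expectation is false. At every step, KF-RTRL rescales its two Kronecker factors so as to minimize the variance added in that step. Repeated rescaling amplifies whatever the network forgets most slowly, until the estimate is as noisy as if all directions were slow.

Our contributions are the following.

\begin{itemize}
\item We prove a variance lower bound for KF-RTRL that holds network by network. It is expressed in the decay rate of the slowest direction and requires decorrelated activations.
\item We show that the noise also reaches losses that do not depend on the slow direction.
\item We determine the exact worst-case variance of KF-RTRL. It improves the bound of \cite{kf} by a factor of at least $4/\epsilon$ and matches our lower bound.
\item We prove matching bounds for UORO. They show that the factor $n$ between the two algorithms persists for long memory.
\item We give networks on which the prescribed rescaling is worse than a constant one by a factor $\Omega(n)$.
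\end{itemize}

\section{Related Work}\label{sec:related}

The use of random signs to merge rank-one terms, together with the rescaling that equalizes the norms of the factors, is due to Ollivier et al.\ \cite{nbt}. They work out a linear system in which all directions decay at the same rate, and there the rescaling is constant. UORO \cite{uoro} and KF-RTRL \cite{kf} apply the same step to different factorizations; see \cite{marschall} for a survey. Mass\'e and Ollivier \cite{masse} prove local convergence of UORO for stable systems. The best variance bound for KF-RTRL that we know of is Theorem~2 of \cite{kf}. The lower bound for UORO in that paper counts the noise of a single step, so it does not grow with the memory of the network.

The closest work is that of Cooijmans and Martens \cite{cm}. They point out that the rescaling is greedy and in general suboptimal, because it treats all past contributions alike although they decay at different rates. They also derive variance formulas and use them to look for better coefficients. These formulas require coefficients that are independent of the noise, which, as the authors note, excludes the greedy rule. We analyze the greedy rule itself and determine how much it loses.

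Benzing et al.\ \cite{ok} introduce the Optimal Kronecker-Sum Approximation (OK), which has minimum variance in each single step among unbiased sums of a given number of Kronecker products. Their optimality theorem does not determine the noise accumulated over time, for which they refer to \cite{kf}. Other approaches avoid noise by accepting a bias \cite{snap} or by using diagonal recurrences \cite{zucchet}. Our lower bounds concern KF-RTRL and UORO only.

\section{Real-Time Recurrent Learning, KF-RTRL and UORO}\label{sec:setting}

We use the class of RNNs from Lemma~1 of \cite{kf}. Let the row vector $\hat h_t$ consist of the state $h_{t-1}\in\mathbb{R}^n$ and the input $x_t$, and let $z^k=\hat h_tW^k$ for $k=1,\dots,r$. The coordinate $(h_t)_j$ is a differentiable function of $z^1_j,\dots,z^r_j$. As in the analysis of \cite{kf}, the parameters $\theta=(W^1,\dots,W^r)$ are held fixed. A \emph{run} consists of a network, an initial state and inputs $x_1,\dots,x_T$.

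RTRL computes $G_t=\frac{dh_t}{d\theta}$ from $G_0=0$ and
\begin{equation}\label{eq:rtrl}
G_t=H_tG_{t-1}+F_t ,
\end{equation}
where $H_t=\frac{\partial h_t}{\partial h_{t-1}}$ and $F_t=\frac{\partial h_t}{\partial\theta}$. Let $D_t=(D^1|\dots|D^r)$, where $D^k$ is diagonal with entries $\partial(h_t)_j/\partial z_j^k$. Let $W\in\mathbb{R}^{rn\times n}$ be the stack of the transposed recurrent parts of the $W^k$. The chain rule gives
\[
F_t=\hat h_t\otimes D_t\qquad\text{and}\qquad H_t=D_tW .
\]

We write $\|\cdot\|$ for the Frobenius norm, $\sigma(\cdot)$ for the spectral norm, and $\Var[A]=\E\|A-\E A\|^2$. KF-RTRL maintains an estimate $G'_t=u_t\otimes A_t$, starting from $u_0=0$ and $A_0=0$. Put $Y_t=\|H_tG'_{t-1}\|$ and $f_t=\|F_t\|$. Let $\bar u_t,\bar A_t,\bar h_t,\bar D_t$ be $u_{t-1},H_tA_{t-1},\hat h_t,D_t$ divided by their norms, where zero stays zero. The update is
\begin{equation}\label{eq:update}
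u_t=\sqrt{Y_t}\,\bar u_t+c_t\sqrt{f_t}\,\bar h_t,\qquad
A_t=\sqrt{Y_t}\,\bar A_t+c_t\sqrt{f_t}\,\bar D_t ,
\end{equation}
with independent uniform signs $c_t$. This is Algorithm~1 of \cite{kf} with its coefficients $p_1,p_2$ substituted. That algorithm draws two signs per step, but only their product matters.

UORO draws a uniform column vector $\nu_t\in\{-1,1\}^n$ and replaces $F_t$ by $\nu_t\nu_t^\top F_t=(\nu_t^\top F_t)\otimes\nu_t$. It then performs \eqref{eq:update} with $\nu_t^\top F_t$ in place of $\hat h_t$ and $\nu_t$ in place of $D_t$. Both algorithms satisfy $\E[G'_t]=G_t$.

\section{The Noise of Kronecker Factored RTRL}\label{sec:main}

We call a run \emph{$K$-regular}, for $K\ge1$, if $\sigma(W)\le K$ and for all $t\le T$
\[
\sigma(H_t)\le 1,\qquad \sigma(D_t)\le K,\qquad \sqrt n/K\le\|\hat h_t\|,\,\|D_t\|\le K\sqrt n .
\]
This is the scaling used in \cite{kf}, with the added requirements that the weights are bounded and that the network is neither silent nor saturated. Step $t$ is \emph{aligned} if $|\langle\bar u_t,\bar h_t\rangle|>1/5$. The run is \emph{decorrelated} if, with probability at least $1/2$ over the signs, KF-RTRL has no aligned step up to time $T$. Finally, the \emph{forgetting rate} of the run is
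\[
\lambda=\frac1T\log\frac{2n}{\sigma(H_T\cdots H_1)} .
\]
Up to the term $\log(2n)/T$, this is the negative of the largest finite-time Lyapunov exponent. It depends only on the slowest direction.

\begin{theorem}\label{thm:lower}
For every $K$ there is a $\delta\in(0,1)$ such that the following holds for every $K$-regular run with $\lambda\le\delta$.
\begin{enumerate}
\item If the run is decorrelated, then KF-RTRL satisfies
\[
\frac1T\sum_{t=1}^T\Var[G'_t]\ge\delta\,\frac{n^2}{\lambda^2}.
\]
\item If the run is decorrelated, then for all fixed row vectors $\ell_t$ with $\ell_tF_t\neq0$, KF-RTRL satisfies
\[
\frac1T\sum_{t=1}^T\frac{\Var[\ell_tG'_t]}{\|\ell_tF_t\|^2}\ge\frac{\delta}{\lambda}.
\]
\item If $16T\le e^{n/(50K^4)}$, then UORO satisfies
\[
\frac1T\sum_{t=1}^T\Var[G'_t]\ge\delta\,\frac{n^3}{\lambda^2}.
\]
\end{enumerate}
\end{theorem}

In the second statement, $\ell_t$ stands for the derivative of a loss with respect to $h_t$. It may be orthogonal to the slow direction. The next theorem gives upper bounds, and needs neither regularity nor decorrelation.

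\begin{theorem}\label{thm:upper}
Let $0<\epsilon<1$, and assume $\sigma(H_t)\le1-\epsilon$ and $\|F_t\|\le C$ for all $t$. Then at all times KF-RTRL satisfies
\[
\Var[G'_t]\le\frac{4(1-\epsilon)}{\epsilon^2(2-\epsilon)}\,C^2\le\frac{2C^2}{\epsilon^2},
\]
and there is a Tanh-RNN whose variance converges to the first bound. UORO satisfies $\Var[G'_t]\le3nC^2/\epsilon^2$.
\end{theorem}

The bound in \cite{kf} is $16C^2/(\epsilon^3(2-\epsilon))$. In a regular run we have $C=\Theta(n)$. Hence the first and third statement of Theorem~\ref{thm:lower} match Theorem~\ref{thm:upper} whenever $\lambda=O(\epsilon)$. For this it suffices that one direction decays at rate $O(\epsilon)$ and that $T\ge\log(2n)/\epsilon$.

Theorem~\ref{thm:lower} is also a converse to the stability theorem of \cite{kf}. If KF-RTRL has average variance at most $M^2n^2$ on a regular decorrelated run, where $M\ge1$, then
\[
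\sigma(H_T\cdots H_1)\le2n\,e^{-\delta T/M}.
\]
Among such runs, a constraint or regularizer can thus achieve low noise only by making the network forget in every direction.

Decorrelation can be checked without running the algorithm. The first condition below concerns only the activations. The second concerns only the inputs and allows arbitrary weights.

\begin{lemma}\label{lem:decor}
Assume $F_t\ne0$ for all $t\le T$.
\begin{enumerate}
\item Let $\mu=1/(500\log(2T))$. The run is decorrelated if for every $t\le T$
\[
\sum_{s\le T,\ s\ne t}\max\big\{|\langle\bar h_s,\bar h_t\rangle|-\mu,\,0\big\}\le\frac1{10}.
\]
\item Let the states lie in $[-1,1]^n$, and let the inputs be independent and uniform in $\{-1,1\}^m$ with $m\ge100n$. Then the run is decorrelated with probability at least $1-4Te^{-m/200}$ over the inputs.
\end{enumerate}
\end{lemma}

We now describe the ideas behind Theorem~\ref{thm:lower}. Complete proofs are in the appendix.

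\subsubsection*{Theoretical motivation of the lower bound}

An idealized case shows the mechanism. Suppose that $f_t=f$, that each $\hat h_t$ is orthogonal to $u_{t-1}$, and that the next Jacobian erases the new term $D_t$ while multiplying the rest of $A_t$ by $\rho<1$. The new term then disappears from $A_t$, but its partner $\hat h_t$ stays in $u_t$ and increases its norm. Equation~\eqref{eq:update} gives
\[
Y_{t+1}=\rho\sqrt{Y_t(Y_t+f)} .
\]
From any positive initial value, however small, this converges to $\rho^2f/(1-\rho^2)$. So the old part of the estimate grows to order $f/(1-\rho)$, while the old part of the true gradient tends to zero.

In an actual network, new terms can cancel the slow part of the estimate, and their coefficients depend on all earlier signs. We handle both effects with one potential function. For a matrix $Q$ with $n$ columns, let
\[
\Phi_Q(G)=\frac{\|QG\|^{3/2}}{\|G\|^{1/2}},\qquad\Phi_Q(0)=0 .
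\]
We will take $Q$ to be a product of future Jacobians, so that $QG$ is the part of $G$ that survives. The potential increases when the network erases the other parts. The following lemma shows that the random step increases it as well.

\begin{lemma}\label{lem:step}
Fix $c_1,\dots,c_{t-1}$ such that step $t$ is not aligned, and assume $f_t>0$. Let $\Phi=\Phi_Q(H_tG'_{t-1})$, $\iota=\Phi_Q(F_t)$ and $\eta=1/\max\{1,Y_t/f_t\}$. Then, in expectation over $c_t$,
\begin{enumerate}
\item $\E[\Phi_Q(G'_t)]\ge\Phi+\iota/11$, and
\item for every $L>0$,
\[
\E\big[\log(L+\Phi_Q(G'_t))\big]\ge\log(L+\Phi)+\frac1{26}\min\Big\{\frac\iota L,\eta\Big\}-\frac2\eta\Big(\frac\iota L\Big)^2 .
\]
\end{enumerate}
\end{lemma}

Take $L=M\iota$ with $M$ large. As long as $Y_t$ is much smaller than $Mf_t$, the logarithm gains $\Omega(1/M)$ per step. On the other hand, its total expected gain over the run is $O(\lambda T+\log(1+T/M))$. If $M$ is a small multiple of $1/\lambda$, these two facts force $Y_t$ to be of order at least $f_t/\lambda$ on average. It then remains to show that a large estimate implies a large variance.

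\subsubsection*{Comparison of KF-RTRL with UORO}

The comparison in \cite{kf} sets an upper bound $O(n^2/\epsilon^3)$ for KF-RTRL against a lower bound $\Omega(n^3)$ for UORO. This gives a factor $n$ for fixed $\epsilon$, but no separation once $1/\epsilon\ge n^{1/3}$. Consider instead any run that satisfies the hypotheses of Theorems~\ref{thm:lower} and~\ref{thm:upper} with $\lambda=O(\epsilon)$. The average variances are then $\Theta(n^2/\epsilon^2)$ and $\Theta(n^3/\epsilon^2)$. So the advantage of KF-RTRL is of order exactly $n$, uniformly in the length of the memory.

Averaging $k$ independent copies of either algorithm divides all these variances by $k$. For OK, no bound in terms of $\lambda$ alone can hold, because OK is exact when all $H_t$ and $D_t$ are multiples of the identity.

\section{An Example with One Slow Unit}\label{sec:example}

We now show that a large part of the noise is caused by the rescaling. Lemma~2 of \cite{kf} gives an unbiased estimate for any positive coefficients $p_1,p_2$. With $\rho=1-\epsilon$, consider the constant choice
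\begin{equation}\label{eq:const}
u_t=\sqrt\rho\,u_{t-1}+c_t\hat h_t,\qquad A_t=\tfrac1{\sqrt\rho}H_tA_{t-1}+c_tD_t .
\end{equation}
The factor $\sqrt\rho$ is the one that appears in the linear example of \cite{nbt}, and coefficients that do not depend on the noise are studied in \cite{cm}.

Take a Tanh-RNN with $n\ge2$ units, $h_0=0$ and independent uniform inputs from $\{-1,1\}^{100n}$. The first unit has self-weight $1-\epsilon$, and all its other incoming and outgoing weights have value zero. The remaining units form any network whose recurrent matrix has spectral norm at most $1/2$ and in which the absolute incoming weights of each unit sum to at most $1$.

\begin{theorem}\label{thm:example}
There is an absolute constant $\delta>0$ such that the following holds for this network if $\epsilon\le\delta$ and $T\ge\log(2n)/\epsilon$.
\begin{enumerate}
\item With probability at least $1-4Te^{-n/2}$ over the inputs, KF-RTRL satisfies $\frac1T\sum_{t\le T}\Var[G'_t]\ge\delta n^2/\epsilon^2$.
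\item For all inputs and all $t$, the estimate \eqref{eq:const} has variance at most $202\,n/\epsilon^2+404\,n^2/\epsilon$.
\end{enumerate}
\end{theorem}

The ratio is $\Omega(\min\{n,1/\epsilon\})$. For memory of length $n$ or more, the greedy rescaling therefore costs at least the order that KF-RTRL gains over UORO. The constant choice requires knowing $\epsilon$. In return, it has variance at most $2C_1^2C_2^2/\epsilon^2$ on every run with $\sigma(H_t)\le1-\epsilon$, $\|\hat h_t\|\le C_1$ and $\|D_t\|\le C_2$, see Section~\ref{app:example}.

Note that the slow unit is idle: its state is always zero and no other unit reads it. If its self-weight is set to zero, all hidden states stay the same and the variance of KF-RTRL drops to $O(n^2)$ by Theorem~\ref{thm:upper}. A single weight with no effect on the trajectory thus multiplies the variance by $\Omega(1/\epsilon^2)$.

\section{Conclusion}

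We have determined the order of the noise of KF-RTRL and UORO on individual networks with long memory, and the exact worst case for KF-RTRL. Under our assumptions, one slow direction already produces worst-case noise. Confining long memory to a few units therefore does not help unless the rescaling rule is changed too.

Our constants are not optimized, and we report no experiments. We do not know how far decorrelation can be weakened for KF-RTRL, so strongly correlated activations remain a possible way around the bound. It would also be interesting to know whether OK with $k$ Kronecker products obeys a similar bound on generic networks with $k$ slow directions.

\newpage
\appendix
\section{Appendix}

We first collect some basic facts and prove the two lemmas. We then prove a general lower bound for the recursion \eqref{eq:update} and derive the theorems.

\subsection{Basic Notation}

Let $X_t=\|G'_t\|$. For row vectors $u,v$ we have $Q(u\otimes A)=u\otimes QA$ and $\langle u\otimes A,v\otimes B\rangle=\langle u,v\rangle\langle A,B\rangle$. Multiplying out \eqref{eq:update} gives
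\begin{equation}\label{eq:noise}
G'_t=H_tG'_{t-1}+F_t+c_tB_t,\qquad B_t=\sqrt{Y_tf_t}\,\big(\bar u_t\otimes\bar D_t+\bar h_t\otimes\bar A_t\big).
\end{equation}
A quantity with index $t$ is \emph{predictable} if it is determined by $c_1,\dots,c_{t-1}$. This is the case for $Y_t$, for $B_t$ and for the event that step $t$ is aligned. We write $\E_t$ for the expectation over $c_t$. Since $\E_t\|u_t\|^2=\E_t\|A_t\|^2=Y_t+f_t$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:first}
\E_t[X_t]\le Y_t+f_t .
\end{equation}

We use the two-point inequality of Bonami \cite{bonami}, see also \cite[Chapter~9]{odonnell}. For a uniform sign $c$ and $1\le p\le2$, it states that
\begin{equation}\label{eq:bonami}
\big(\E\|a+cb\|^p\big)^{2/p}\ge\|a\|^2+(p-1)\|b\|^2 .
\end{equation}
It is usually stated for real $a,b$. The vector case follows, because for fixed norms the left side is smallest when $a$ and $b$ are parallel, by concavity of $y\mapsto y^{p/2}$. We also use Hoeffding's inequality: a uniform sign vector $\nu$ and a fixed vector $v$ with $\|v\|\le1$ satisfy $\Pr[|\langle v,\nu\rangle|>y]\le2e^{-y^2/2}$.

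\subsection{Proof of Lemma~\ref{lem:decor}}

\begin{proof}
We begin with the second statement. Let $v$ be the part of $\bar u_t$ that belongs to the input coordinates. It is independent of $x_t$. We have $|\langle\bar u_t,\hat h_t\rangle|\le\sqrt n+|\langle v,x_t\rangle|$ and $\|\hat h_t\|\ge\sqrt m\ge10\sqrt n$. So step $t$ can be aligned only if $|\langle v,x_t\rangle|>\sqrt m/10$. Over inputs and signs together, some step is aligned with probability at most $2Te^{-m/200}$. Markov's inequality, applied to this probability conditioned on the inputs, gives the statement.

For the first statement we need the following standard type of bound.

\begin{claim}\label{claim:mart}
Let $w_s>0$ and $g_s\in[-1,1]$ be predictable, let $\omega_t^2=\sum_{s\le t}w_s^2$, and let $y>0$. With probability at least $1-2Te^{-y^2/2}$, we have $|\sum_{s\le t}c_sg_sw_s|\le5y\,\omega_t$ for all $t\le T$.
\end{claim}

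We prove the claim afterwards. By \eqref{eq:update}, $u_t=p_tu_{t-1}+c_t\sqrt{f_t}\,\bar h_t$ with predictable $p_t\ge0$. We show for any such sequence $p_t$ that, with probability at least $1/2$,
\[
|\langle u_{t-1},\bar h_t\rangle|\le\|u_{t-1}\|/5\qquad\text{for all }t\le T.
\]
This condition is closed and there are finitely many sign sequences. By passing to a limit, we may therefore assume $p_t>0$. Then $u_t$ is a positive multiple of $v_t=\sum_{s\le t}c_sw_s\bar h_s$, where $w_s=\sqrt{f_s}/(p_1\cdots p_s)$ is predictable.

For $s\ne t$, write $\langle\bar h_s,\bar h_t\rangle=a_{st}+a'_{st}$, where $a_{st}$ is the inner product clipped to $[-\mu,\mu]$. Put $a'_{tt}=0$. The symmetric matrix $(a'_{st})$ has absolute row sums at most $1/10$, and hence spectral norm at most $1/10$. With $m_t=\sum_{s<t}c_sw_sa_{st}$, it follows that
\[
|\langle v_{t-1},\bar h_t\rangle|\le\tfrac1{10}\omega_{t-1}+|m_t|,\qquad
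\|v_t\|^2\ge\tfrac9{10}\omega_t^2+2\sum_{s\le t}c_sw_sm_s .
\]
Let $y^2=4\log(2T)$. Apply Claim~\ref{claim:mart} once for each $t=2,\dots,T$, with $g_s=a_{st}/\mu$ for $s<t$ and $g_s=0$ otherwise. Apply it once more with weights $w_s\omega_s$ and with $g_s$ equal to $m_s/(5\mu y\omega_s)$ clipped to $[-1,1]$. All $T$ conclusions hold with probability at least $1-2T^2e^{-y^2/2}=1/2$.

In that case $|m_t|\le5\mu y\,\omega_{t-1}\le0.04\,\omega_{t-1}$ for all $t$, so the last clipping has no effect. Since $\sum_{s\le t}w_s^2\omega_s^2\le\omega_t^4$, we also get
\[
2\Big|\sum_{s\le t}c_sw_sm_s\Big|\le50\mu y^2\omega_t^2=0.4\,\omega_t^2 .
\]
Hence $\|v_t\|^2\ge\omega_t^2/2$ and $|\langle v_{t-1},\bar h_t\rangle|\le0.14\sqrt2\,\|v_{t-1}\|\le\|v_{t-1}\|/5$.

It remains to prove Claim~\ref{claim:mart}. Divide time into epochs that start at $s_1=1$ and $s_{j+1}=\min\{s:\omega_s^2>2\omega_{s_j}^2\}$. Membership of a step in an epoch is predictable. Condition on the signs before $s_j$. Within epoch $j$, the squares of the coefficients $g_sw_s$ sum to at most $2\omega_{s_j}^2$. For every real $\vartheta$, the process $\exp(\vartheta\sum c_sg_sw_s-\frac{\vartheta^2}2\sum g_s^2w_s^2)$, with both sums running over the epoch, is a supermartingale, since $\cosh z\le e^{z^2/2}$. By the maximal inequality, all partial sums in the epoch have absolute value at most $\sqrt2\,y\,\omega_{s_j}$, except with probability $2e^{-y^2/2}$. There are at most $T$ epochs. The bounds of those that start by time $t$ add up to at most $\sqrt2\,y\,\omega_t/(1-2^{-1/2})\le5y\,\omega_t$.
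\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
We drop the index $t$. If $Y=0$, then $\Phi=0$, $\eta=1$ and $G'=F$, and both statements are immediate. So let $Y>0$, and put
\[
P=Y\|Q\bar A\|^2,\qquad R=f\|Q\bar D\|^2,\qquad\text{so that}\qquad\Phi=Y^{1/4}P^{3/4},\quad\iota=f^{1/4}R^{3/4}.
\]
For the new factors $u$ and $A$, let $U=\|u\|$, $N=\|A\|$ and $S=\|QA\|$. These are functions of the sign $c$, and
\[
\Phi_c:=\Phi_Q(G')=U S^{3/2}N^{-1/2},
\]
where $\Phi_c=S=0$ if $N=0$. We have $\E[N^2]=Y+f$ and $U^2=(Y+f)(1+cx)$ with $x=2\langle\bar u,\bar h\rangle\sqrt{Yf}/(Y+f)$. As the step is not aligned,
\begin{equation}\label{eq:x}
|x|\le\tfrac15\qquad\text{and}\qquad(Y+f)x^2\le\tfrac4{25}f .
\end{equation}

\emph{First statement.} We apply H\"older's inequality to $S^{3/2}=\Phi_c\cdot N^{1/2}\cdot U^{-1}$ with the exponents $1$, $4$ and $6$. Their reciprocals sum to $17/12$, so
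\[
\big(\E[S^{18/17}]\big)^{17/12}\le\E[\Phi_c]\;\big(\E[N^2]\big)^{1/4}\,\big(\E[U^{-6}]\big)^{1/6}.
\]
By \eqref{eq:bonami} with $p=18/17$, the left side is at least $(P+R/17)^{3/4}$. Moreover,
\[
\E[U^{-6}]=\frac{1+3x^2}{(Y+f)^3(1-x^2)^3}\le\frac1{(Y+f)^3(1-x^2)^6}.
\]
By \eqref{eq:x}, $(Y+f)(1-x^2)^4\ge(Y+f)(1-4x^2)\ge Y+\frac9{25}f$. Therefore
\[
\E[\Phi_c]\ge\Big(Y+\frac9{25}f\Big)^{1/4}\Big(P+\frac R{17}\Big)^{3/4}
\ge\Phi+\Big(\frac9{25}\Big)^{1/4}17^{-3/4}\,\iota\ge\Phi+\frac\iota{11},
\]
where the second step is again H\"older's inequality.

\emph{Second statement.} We first bound the product $\Phi_+\Phi_-$ of the two outcomes. We have $U_+U_-=(Y+f)\sqrt{1-x^2}$ and $N_+N_-\le Y+f$. Also $S_+S_-\ge|P-R|$, because $\|a+b\|\|a-b\|\ge|\langle a+b,a-b\rangle|$. Together with \eqref{eq:x}, this gives
\[
\Phi_+\Phi_-\ge\Big(Y+\frac{21}{25}f\Big)^{1/2}|P-R|^{3/2}\ge\Big(1+\frac\eta3\Big)Y^{1/2}|P-R|^{3/2}.
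\]
The last step uses $f/Y\ge\eta$ and $(1+\eta/3)^2\le1+7\eta/9$. (If $N_+N_-=0$, then $P=R$ and the bound is trivial.) By convexity, $|P-R|^{3/2}\ge P^{3/2}-\frac32P^{1/2}R$, so
\[
\Phi_+\Phi_-\ge\Big(1+\frac\eta3\Big)\Phi^2-2Y^{1/2}P^{1/2}R .
\]
Maximizing over $P$ shows that $2P^{1/2}R-\frac\eta6P^{3/2}\le\frac83R^{3/2}\eta^{-1/2}$. Furthermore, $Y^{1/2}R^{3/2}=\iota^2(Y/f)^{1/2}\le\iota^2\eta^{-1/2}$. It follows that
\begin{equation}\label{eq:product}
\Phi_+\Phi_-\ge\Big(1+\frac\eta6\Big)\Phi^2-\frac{3\iota^2}\eta .
\end{equation}
Now let $\Pi=(L+\Phi_+)(L+\Phi_-)$ and $g=\min\{\iota/L,\eta\}\le1$. The first statement and \eqref{eq:product} yield
\begin{align*}
\Pi+\frac{3\iota^2}\eta&\ge(L+\Phi)^2+\frac2{11}L\iota+\frac\eta6\Phi^2\\
&\ge(L+\Phi)^2+\frac g6(L^2+\Phi^2)\ \ge\ \Big(1+\frac g{12}\Big)(L+\Phi)^2 .
\end{align*}
Since $\Pi\ge L^2$, we have $\log(\Pi+3\iota^2/\eta)\le\log\Pi+3\iota^2/(\eta L^2)$. Also $\log(1+g/12)\ge g/13$. The statement follows because $\E[\log(L+\Phi_c)]=\frac12\log\Pi$.
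\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The following theorem concerns the recursions \eqref{eq:rtrl} and \eqref{eq:update} for arbitrary fixed matrices $H_t$ and $F_t=\hat h_t\otimes D_t$. They need not come from a network.

\begin{theorem}\label{thm:general}
For every $\kappa\ge1$ there is a $\delta_0>0$ such that the following holds. Assume that $\sigma(H_t)\le1$ and $C/\kappa\le f_t\le C$ for $t\le T$. Let $\tau$ be the number of steps before the first aligned step, with $\tau=T$ if there is none, and assume $\Pr[\tau=T]\ge1/2$.

For a unit row vector $\xi$, put $q_t=\xi H_T\cdots H_{t+1}$ and $b_t=\|q_tF_t\|$. Let $0<\beta_1\le\dots\le\beta_T\le C$ be such that the ratios $\gamma_t=b_t/\beta_t$ satisfy
\[
|\{t\le T:\gamma_t\ge1\}|\ge T/\kappa\qquad\text{and}\qquad\sum_{t\le T}\gamma_t^6\le\kappa T .
\]
Then, with $\Lambda=1+\log(C/\beta_1)$,
\begin{align}
\frac1T\sum_{t=1}^T\gamma_t^3\,\E\Big[\one_{t\le\tau}\Big(1+\frac{Y_t}{f_t}\Big)\Big]&\ge\delta_0\frac T\Lambda,\label{eq:gen1}\\
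\frac1T\sum_{t=1}^T\Var[G'_t]&\ge C^2\Big(\delta_0\frac{T^2}{\Lambda^2}-1\Big).\label{eq:gen2}
\end{align}
\end{theorem}

We first deduce Theorem~\ref{thm:lower} from it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Implicit constants depend only on $K$. Choose $\xi$ with $\|q_0\|=\sigma(H_T\cdots H_1)$, which is positive since $\lambda$ is finite. As $q_{t-1}=q_tH_t$, the norms $\|q_t\|$ are nondecreasing and at most $1$. Regularity gives $n/K^2\le\|F_t\|\le K^2n$.

\emph{First statement.} Let $C=K^2n$. We have $b_t=\|\hat h_t\|\|q_tD_t\|$ and $q_{t-1}=q_tD_tW$, so
\[
K^{-2}\sqrt n\,\|q_{t-1}\|\le b_t\le K^2\sqrt n\,\|q_t\| .
\]
Hence $b_s\le K^4b_t$ for $s\le t$. The numbers $\beta_t=K^{-4}\max_{s\le t}b_s$ are thus nondecreasing and satisfy $1\le\gamma_t\le K^4$. Moreover $\beta_1\ge K^{-6}\sqrt n\,\|q_0\|$, so $\Lambda=O(\lambda T)$. Theorem~\ref{thm:general} applies with $\kappa=K^{24}$. If $\lambda$ is small enough, the term $-1$ in \eqref{eq:gen2} can be absorbed, and the first statement follows.

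\emph{Second statement.} By \eqref{eq:noise}, $\Var[\ell_tG'_t]\ge\E\|\ell_tB_t\|^2$. Projecting the first Kronecker factor of $\ell_tB_t$ onto the orthogonal complement of $\bar h_t$ gives
\[
\|\ell_tB_t\|^2\ge Y_tf_t\big(1-\langle\bar u_t,\bar h_t\rangle^2\big)\|\ell_t\bar D_t\|^2\ge\frac{24}{25}\,\one_{t\le\tau}\frac{Y_t}{f_t}\,\|\ell_tF_t\|^2 .
\]
By \eqref{eq:gen1} and $\gamma_t\le K^4$, the average of $\E[\one_{t\le\tau}Y_t/f_t]$ is at least $\Omega(1/\lambda)-1$. This is $\Omega(1/\lambda)$ for small $\lambda$.

\emph{Third statement.} Condition on $\nu=(\nu_1,\dots,\nu_T)$. UORO is then the recursion \eqref{eq:update} for the fixed matrices $(\nu_t^\top F_t)\otimes\nu_t$. The rows of $F_t$ have disjoint supports, so these matrices have norm $\sqrt n\,\|F_t\|$. Take $C=K^2n^{3/2}$ and $\beta_t=n\|q_t\|/(2K^2)$. Again $\Lambda=O(\lambda T)$. Now $b_t=|q_t\nu_t|\,\|F_t\|$, and therefore
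\[
2|\zeta_t|\le\gamma_t\le2K^4|\zeta_t|,\qquad\text{where }\zeta_t=q_t\nu_t/\|q_t\| .
\]
The $\zeta_t$ are independent normalized sums of random signs, so $\E\zeta_t^2=1$, $\E\zeta_t^4\le3$ and $\E\zeta_t^6\le15$. Each of the following properties fails with probability at most $1/4$ over $\nu$.
\begin{itemize}
\item At least $T/8$ steps have $\gamma_t\ge1$. Indeed, the Paley--Zygmund inequality gives $\Pr[|\zeta_t|\ge\frac12]\ge(\frac34)^2/3=\frac3{16}$. By Chebyshev's inequality the property fails with probability at most $64/T$. We have $T\ge256$ if $\lambda$ is small enough.
\item $\sum_t\gamma_t^6\le60(2K^4)^6\,T$. This is Markov's inequality.
\item $\Pr[\tau=T\mid\nu]\ge1/2$. Indeed, step $t$ is aligned if $|\nu_t^\top F_t\bar u_t^\top|>\|F_t\|/5$, and $\bar u_t$ is independent of $\nu_t$. We have $\|F_t\bar u_t^\top\|\le\sigma(F_t)\le K^2\|F_t\|/\sqrt n$. Hoeffding's inequality gives $\Pr[\tau<T]\le2Te^{-n/(50K^4)}\le1/8$, and we apply Markov's inequality.
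\end{itemize}
So with probability at least $1/4$ over $\nu$, Theorem~\ref{thm:general} applies with $\kappa=60(2K^4)^6$. The statement follows from \eqref{eq:gen2} and $\Var[G'_t]\ge\E[\Var[G'_t\mid\nu]]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We bound the total expected increase of a logarithmic potential from below and from above. Choose $a=a(\kappa)>0$ such that $\frac32+\log(1+a)\le a/(104\kappa)$. Define
\[
M=\frac T{a\Lambda},\qquad L_t=M\beta_t^{3/2}C^{-1/2},\qquad\Psi_t=\log\big(L_t+\Phi_{q_t}(G'_t)\big),
\]
with $L_0=L_1$. For any $Q$ and $G$, the assumption $\sigma(H_t)\le1$ implies
\begin{equation}\label{eq:mono}
\Phi_Q(H_tG)\ge\Phi_{QH_t}(G).
\end{equation}
Since $L_t\ge L_{t-1}$, it follows that $\log(L_t+\Phi_{q_t}(H_tG'_{t-1}))\ge\Psi_{t-1}$.

On the predictable event $t\le\tau$, apply the second statement of Lemma~\ref{lem:step} with $Q=q_t$ and $L=L_t$. Here $\iota/L=\gamma_t^{3/2}(C/f_t)^{1/2}/M$, so $(\iota/L)^2\le\kappa\gamma_t^3/M^2$. If $\gamma_t\ge1$, then in addition
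\[
\min\Big\{\frac\iota L,\eta\Big\}\ge\min\Big\{\frac1M,\eta\Big\}\ge\frac1M-\frac1{\eta M^2}\ge\frac1M-\frac{\kappa\gamma_t^3}{\eta M^2}.
\]
Using $1/\eta\le1+Y_t/f_t$, we obtain for $t\le\tau$
\[
\E_t[\Psi_t]-\Psi_{t-1}\ge\frac{\one_{\gamma_t\ge1}}{26M}-\frac{3\kappa\gamma_t^3}{M^2}\Big(1+\frac{Y_t}{f_t}\Big).
\]
Let $\Gamma$ be the left side of \eqref{eq:gen1}. Summing over $t$ and using $\Pr[t\le\tau]\ge1/2$ gives
\begin{equation}\label{eq:below}
\E[\Psi_\tau]-\Psi_0\ge\frac T{52\kappa M}-\frac{3\kappa T}{M^2}\,\Gamma .
\end{equation}

For the upper bound, note that $X_t-tC$ is a supermartingale by \eqref{eq:first}. As $\tau\le T$ is a stopping time, $\E[X_\tau]\le TC$. Also $\Phi_{q_t}(G'_t)\le X_t$ and $L_t\le MC$. By Jensen's inequality and $1+a\Lambda\le(1+a)^\Lambda$,
\begin{equation}\label{eq:above}
\E[\Psi_\tau]-\Psi_0\le\log\frac{(M+T)C}{L_1}=\frac32\log\frac C{\beta_1}+\log(1+a\Lambda)\le\frac{a\Lambda}{104\kappa}=\frac T{104\kappa M}.
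\end{equation}
Comparing \eqref{eq:below} and \eqref{eq:above} gives $\Gamma\ge M/(312\kappa^2)$, which proves \eqref{eq:gen1}.

To pass to the variance, we have to exclude that the estimate is large only because the true gradient is large.

\begin{claim}\label{claim:var}
For all $t\le T$, we have $\E[X_t^2]\le528\,(\Var[G'_t]+C^2)$.
\end{claim}

Let us finish the proof of the theorem first. We use the Cauchy--Schwarz inequality, then $Y_t/f_t\le\kappa X_{t-1}/C$ and $X_0=0$, and then the claim:
\begin{align*}
\Gamma^2&\le\frac\kappa T\sum_{t\le T}\E\Big[\Big(1+\frac{Y_t}{f_t}\Big)^2\Big]
\le2\kappa+\frac{2\kappa^3}{C^2T}\sum_{t\le T}\E[X_t^2]\\
&\le1058\,\kappa^3\Big(1+\frac1{C^2T}\sum_{t\le T}\Var[G'_t]\Big).
\end{align*}
This gives \eqref{eq:gen2} after decreasing $\delta_0$.

We now prove Claim~\ref{claim:var}. Fix $t$, and put $V=\Var[G'_t]$, $Q_s=H_t\cdots H_{s+1}$ and $J=\sum_{s\le t}\|Q_sF_s\|^2$. By \eqref{eq:noise}, $Q_s(G'_s-G_s)$ is a martingale in $s$ with increments $c_sQ_sB_s$. Thus $V=\sum_{s\le t}\E\|Q_sB_s\|^2$. The inequality $\|v+w\|^2\ge4\langle v,w\rangle$ gives
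\[
\|Q_sB_s\|^2\ge4Y_sf_s\langle\bar u_s,\bar h_s\rangle\langle Q_s\bar A_s,Q_s\bar D_s\rangle=4\langle Q_{s-1}G'_{s-1},Q_sF_s\rangle .
\]
Taking expectations and using $Q_sG_s=Q_{s-1}G_{s-1}+Q_sF_s$, we get
\[
\|Q_sG_s\|^2-\|Q_{s-1}G_{s-1}\|^2\le\tfrac12\E\|Q_sB_s\|^2+\|Q_sF_s\|^2 .
\]
Hence $\|Q_sG_s\|^2\le V/2+J$ for all $s\le t$.

It remains to bound $J$. Let $\tau'=\min\{\tau,t\}$. Since $\|Q_sF_s\|\le f_s\le C$, we have $\Phi_{Q_s}(F_s)\ge\|Q_sF_s\|^2/C$. The first statement of Lemma~\ref{lem:step}, together with \eqref{eq:mono} and $\Pr[s\le\tau]\ge1/2$, yields
\[
\frac J{22C}\le\E\big[\Phi_{Q_{\tau'}}(G'_{\tau'})\big]\le\E\|Q_{\tau'}G'_{\tau'}\|\le\sqrt V+\sqrt{V/2+J}\le2\sqrt V+\sqrt J .
\]
The third step uses that the stopped martingale has second moment at most $V$. As $22C\sqrt J\le J/2+242C^2$, we conclude that $J\le88C\sqrt V+484C^2\le44V+528C^2$. The claim follows from $\E[X_t^2]=V+\|G_t\|^2\le\frac32V+J$.
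\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We use the variance recursion of \cite{kf}, but bound the norm of the estimate in expectation and not for every sign sequence. Let $\rho=1-\epsilon$. By \eqref{eq:first} and $Y_t\le\rho X_{t-1}$, induction gives $\E[X_t]\le C/\epsilon$ and $\E[Y_t]\le\rho C/\epsilon$. By \eqref{eq:noise}, $\|B_t\|^2\le4Y_tf_t$ and
\[
\Var[G'_t]=\Var[H_tG'_{t-1}]+\E\|B_t\|^2\le\rho^2\,\Var[G'_{t-1}]+\frac{4\rho C^2}\epsilon .
\]
The bound follows since $1-\rho^2=\epsilon(2-\epsilon)$.

For tightness, take a Tanh-RNN with recurrent matrix $\rho I$, zero input weights, $h_0=0$ and a constant input of norm $C/\sqrt n$. Then $H_t=\rho I$, $D_t=I$, $f_t=C$, and $\hat h_t$ is constant. By induction, $u_t=y_t\bar h_t$ and $A_t=y_t\bar D_t$ for one real number $y_t$. So $\E_t[X_t]=Y_t+C$, $Y_t=\rho X_{t-1}$ and $\|B_t\|^2=4CY_t$. Hence $\E[Y_t]\to\rho C/\epsilon$, and the variance converges to the bound.

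For UORO, condition on $\nu$ and apply the bound with $\sqrt n\,C$ in place of $C$. This gives $\Var[G'_t\mid\nu]\le2nC^2/\epsilon^2$. The conditional mean $\sum_{s\le t}H_t\cdots H_{s+1}\nu_s\nu_s^\top F_s$ is a sum of independent terms. Its variance is at most $nC^2/(1-\rho^2)\le nC^2/\epsilon^2$, and adding the two bounds completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}\label{app:example}

\begin{proof}
We may assume $\epsilon\le1/2$. The first unit stays at zero, and all other pre-activations lie in $[-1,1]$. So $(D_t)_{11}=1$, and all diagonal entries of $D_t$ lie in $[0.4,1]$. Moreover $100n\le\|\hat h_t\|^2\le101n$. The matrix $H_t$ is block diagonal, with first block $\rho$ and a second block of spectral norm at most $1/2$. Hence the run is $11$-regular, $\sigma(H_T\cdots H_1)=\rho^T$ and $\lambda\le3\epsilon$. The first statement follows from Lemma~\ref{lem:decor} and Theorem~\ref{thm:lower}.

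For the second statement, unroll \eqref{eq:const}. This gives $u_t=\sum_sc_sv_s$ and $A_t=\sum_sc_sE_s$, where
\[
v_s=\rho^{(t-s)/2}\hat h_s,\qquad E_s=\rho^{-(t-s)/2}H_t\cdots H_{s+1}D_s .
\]
The products $c_sc_{s'}$ with $s<s'$ are orthonormal and have mean zero, so
\begin{equation}\label{eq:fixed}
\Var[u_t\otimes A_t]=\sum_{s<s'}\|v_s\otimes E_{s'}+v_{s'}\otimes E_s\|^2\le2\sum_s\|v_s\|^2\sum_s\|E_s\|^2 .
\end{equation}
The first sum is at most $101n/\epsilon$. With $k=t-s$, we have $\|E_s\|^2\le\rho^{-k}(\rho^{2k}+n4^{-k})\le\rho^k+n2^{-k}$. So the second sum is at most $1/\epsilon+2n$, and the statement follows.
\end{proof}

On a general run with $\sigma(H_t)\le\rho$, $\|\hat h_t\|\le C_1$ and $\|D_t\|\le C_2$, the two sums in \eqref{eq:fixed} are at most $C_1^2/\epsilon$ and $C_2^2/\epsilon$. This gives the guarantee stated in Section~\ref{sec:example}.

\subsection{Extending the Lower Bound to Gated Units}

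Gated units pass on their state without a weight matrix, so the identity $H_t=D_tW$ can fail. Theorem~\ref{thm:general} does not use this identity. As an example, replace the first unit of the network in Section~\ref{sec:example} by
\[
(h_t)_1=(1-\epsilon)(h_{t-1})_1+\epsilon\tanh(z_1),
\]
where all weights into $z_1$ have value zero. Then $H_t$ is unchanged and $(D_t)_{11}=\epsilon$. The true gradient is now bounded independently of $\epsilon$:
\[
\|G_t\|\le\sqrt{101n}\,\sum_{k\ge0}\big(\epsilon\rho^k+\sqrt n\,2^{-k}\big)=O(n).
\]
Let $\xi$ be the first coordinate vector, $C=11n$ and $\beta_t=10\sqrt n\,\epsilon\rho^{T-t}$. Then $1\le\gamma_t\le1.01$ and $\Lambda=O(\epsilon T+\log(n/\epsilon))$. Suppose that $\epsilon$ is small, that $T\ge\log(n/\epsilon)/\epsilon$ and that the run is decorrelated, which by Lemma~\ref{lem:decor} has probability at least $1-4Te^{-n/2}$. Then \eqref{eq:gen2} shows that the average variance is $\Omega(n^2/\epsilon^2)$. It exceeds $\max_t\|G_t\|^2$ by a factor $\Omega(1/\epsilon^2)$.

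\end{document}
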